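# The True Size of a Goodness-of-Fit Test for the Monotone Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

When responses are replicated at $m$ design points in $\mathbb R^d$, the monotone single index model can be tested by comparing the fitted means with the group averages. Balabdaoui, Durot and Jankowski calibrated such a test at a constant mean, which they conjectured to be least favourable. We ask what the size of this test actually is. The conjecture fails for every design on which the model imposes a restriction. For balanced designs with $d=o(m)$, the largest size at nominal level $A$ is
$$\Phi\Big(\frac{d\log(m/d)}{\sqrt{2m}}-\Phi^{-1}(1-A)\Big)+o(1),$$
and every polynomial design attains it. The formula rests on two results about the degrees of freedom of the maximum likelihood estimator. At a constant mean, their maximum over designs is asymptotic to $d\log(m/d)$ when $\log m\ll d\ll m$. In contrast, every design has a null mean at which they are $O(d+m^\gamma)$, for any fixed $\gamma>0$. We also give an asymptotically valid test that requires no simulation.

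*AMS (2000) subject classification.* Primary 62G10; Secondary 62G08, 52B05.

*Keywords and phrases.* Degrees of freedom, Goodness-of-fit, Isotonic regression, Least favourable distribution, Single index model, Upper bound theorem.

## 1 Introduction

The monotone single index model keeps the linear predictor of a generalized linear model and asks only that the link be increasing. In dose-response experiments, where each predictor value is used many times, the model can be checked directly against the group averages. Balabdaoui, Durot and Jankowski (2021), henceforth BDJ, derived the limit law of the resulting lack-of-fit statistic. Because this law depends on the unknown mean, they proposed using its quantiles at a constant mean. They conjectured that this choice is least favourable, and verified the conjecture for means that are constant or have no ties.

For a known ordering of the groups, the constant mean is indeed least favourable (Robertson and Wegman, 1978). A jump in the mean releases an order constraint and so reduces the residual. With an unknown index, a jump has a second effect. It reveals information about the index, which prevents the estimator from turning the index to fit the noise. We ask how large this second effect can be, and what it does to the size of the test.

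The relevant quantity is the limiting risk of the maximum likelihood estimator (MLE), which we call its degrees of freedom. For a known ordering it equals $\sum_{j\le m}1/j$ at a constant mean and is larger elsewhere; see Amelunxen et al. (2014) and Bellec (2018). For an unknown index, the usual approach is a union bound over the orderings induced by linear predictors; see Cover (1967) and Dai et al. (2022) for their number. This gives an upper bound of order $d\log m$ at a constant mean. We know of no earlier sharp constant, nor of any result showing that a non-constant mean can have fewer degrees of freedom. That singular points of a null hypothesis produce nonstandard limit laws is well known (Drton, 2009).

Our main contribution is to determine the largest possible degrees of freedom at a constant mean, with the sharp constant, and to show that on every design a suitable null mean removes the logarithmic factor. Together these results give the size formula in the abstract. In particular, the test is approximately valid over all balanced designs exactly when $d=o(\sqrt m/\log m)$.

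The manuscript has the following plan. Section 2 describes the model and the test. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows the conclusions.

## 2 The Model and the Goodness-of-Fit Test

### 2.1. The Model

We use the setting of BDJ. The design consists of distinct points $x_1,\dots,x_m\in\mathbb R^d$. At $x_i$ there are $n_i$ independent responses with density
$$c(y,\phi)\exp\big[\{y\ell(\mu_{0i})-B\circ\ell(\mu_{0i})\}/\phi\big],$$
where $\ell'>0$ and $\ell^{-1}=B'$. Their average is $Y_i$. The $n_i$ are fixed or multinomial, $n=\sum_i n_i$, and $n_i/n\to\lambda_i>0$. The design is *balanced* if $\lambda_i=1/m$ for all $i$. The null hypothesis is
$$H_0:\quad \mu_{0i}=f_0(\alpha_0^Tx_i),\ i=1,\dots,m,\quad\text{for some }\alpha_0\ne0\text{ and some increasing }f_0,$$
where increasing means non-decreasing.

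An ordering $\pi$ of $\{1,\dots,m\}$ is *feasible* if $\alpha^Tx_{\pi(1)}<\dots<\alpha^Tx_{\pi(m)}$ for some $\alpha$. For an ordered partition $P=(B_1,\dots,B_k)$ of $\{1,\dots,m\}$, let $\Sigma_P$ be the set of feasible orderings that list $B_1$ first, then $B_2$, and so on. Call $P$ *feasible* if $\Sigma_P\neq\emptyset$. The partition of a vector is the list of its level sets in increasing order. Since ties among the $\alpha^Tx_i$ can be broken by perturbing $\alpha$, a mean satisfies $H_0$ if and only if its partition is feasible. Define
$$T_P=\{g\in\mathbb R^m:\text{ for some }\pi\in\Sigma_P,\ g\text{ is increasing along }\pi\text{ within each block of }P\}.$$
The subscript $0$ refers to the partition with one block. Thus $T_0$ is the model itself.

If the design points are affinely independent, every ordering is feasible and there is nothing to test. We assume throughout that they are affinely dependent, as is automatic when $m\ge d+2$. Then $\sum c_i=0$ and $\sum c_ix_i=0$ for some $c\ne0$. An ordering that lists all negative $c_i$ before all positive ones is infeasible, so $T_0\ne\mathbb R^m$.

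### 2.2. The Test and Its Size

Let $\hat\mu_n$ be an MLE under $H_0$, and let $\hat\phi_n$ be a consistent estimator of $\phi$. The statistic of BDJ is
$$D_n^2=\sum_{i=1}^m n_i\ell'(Y_i)(Y_i-\hat\mu_{ni})^2 .$$
Let $Z_i\sim N(0,1/\lambda_i)$ be independent, and write $\langle g,h\rangle_\lambda=\sum\lambda_ig_ih_i$. For feasible $P$ put
$$D_P=\min_{g\in T_P}\|Z-g\|_\lambda,\qquad W_P=\max_{g\in T_P,\ \|g\|_\lambda\le1}\langle g,Z\rangle_\lambda,\qquad \delta_P=EW_P^2 .$$
As $T_P$ is a finite union of closed convex cones,
$$D_P^2=\|Z\|_\lambda^2-W_P^2. \tag{2.1}$$

Let $q_A$ be the $(1-A)$-quantile of $D_0^2$. The test of BDJ rejects when $D_n^2>\hat q_n$, where $\hat q_n$ is $\hat\phi_n$ times this quantile computed with the weights $n_i/n$.

**PROPOSITION 1.** *Let $\mu_0$ satisfy $H_0$ and have partition $P$. As $n\to\infty$,*
$$D_n^2/\phi\Rightarrow D_P^2,\qquad \phi^{-1}\sum_i n_i\ell'(\mu_{0i})(\hat\mu_{ni}-\mu_{0i})^2\Rightarrow W_P^2,$$
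*and $\operatorname{pr}(D_n^2>\hat q_n)\to\operatorname{pr}(D_P^2>q_A)$.*

This is essentially a restatement of Theorem 1 and Proposition 6 of BDJ. It shows that $\delta_P$ is the mean of the limiting loss of the MLE. Since also $ED_P^2=m-\delta_P$, we call $\delta_P$ the *degrees of freedom* at $P$. The asymptotic *size* of the test is
$$s_A=\max_{P\text{ feasible}}\operatorname{pr}(D_P^2>q_A).$$
The conjecture of BDJ is that $D_P^2\le_{st}D_0^2$ for all feasible $P$, which would give $s_A\le A$.

## 3 Asymptotics of the Size

### 3.1. A Fixed Design

Let $\rho$ be the largest squared distance from a unit vector to $T_0$, in the norm $\|\cdot\|_\lambda$.

**THEOREM 1.** *For every affinely dependent design and all weights, $0<\rho<1$ and*
$$s_A=A^{\rho+o(1)}\qquad\text{as }A\to0 .$$
*This rate is attained at a null mean with exactly one tie.*

Thus $s_A/A\to\infty$, and the constant mean is least favourable for no design. Theorem 1 says little about a conventional level such as $0.05$. To study a fixed level, we let the design grow.

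### 3.2. Degrees of Freedom

A *polynomial design* has $x_i=(t_i,t_i^2,\dots,t_i^d)^T$ for distinct real numbers $t_1,\dots,t_m$, such as the doses of a single drug.

**THEOREM 2.** *Let $m\to\infty$ with $d/\log m\to\infty$ and $d/m\to0$. Over balanced designs of $m$ points in $\mathbb R^d$,*
$$\max\delta_0=(1+o(1))\,d\log(m/d).$$
*Every balanced polynomial design has $\delta_0=(1+o(1))\,d\log(m/d)$.*

The union bound over orderings gives $(2+o(1))\,d\log(m^2/d)$. This is six times too large in the range $d=m^{1/2+o(1)}$ that matters for the test. The proof instead encodes a monotone step function as a halfspace that contains few points of a lifted configuration. The sharp constant then comes from the exponent in the upper bound theorem for polytopes (McMullen, 1970).

The next result holds with no assumption on the position of the design points.

**THEOREM 3.** *(i) For each $\gamma>0$ there is a constant $C_\gamma$ such that every balanced design has a feasible partition $P$ with*
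$$\delta_P\le C_\gamma(d+m^\gamma).$$
*(ii) If $2\le d\le m-2$, then for Lebesgue almost every balanced design, $\delta_P\ge d/2$ for all feasible $P$.*

When $d$ grows at least as a power of $m$, the smallest degrees of freedom are therefore at most of the parametric order $d$, and this order cannot be improved. If moreover $d=o(m)$ and the design is polynomial, the MLE estimates some step function more accurately than it estimates a constant, by a factor of order at least $\log(m/d)$.

### 3.3. The Size at a Fixed Level

Fix $A\in(0,1)$ and let $z=\Phi^{-1}(1-A)$, where $\Phi$ is the standard normal distribution function. We can now answer the question posed in the introduction.

**THEOREM 4.** *Consider balanced designs of $m$ points in $\mathbb R^d$, with $m\to\infty$.*

*(i) If $d=o(m)$, the maximum of $s_A$ over designs is*
$$\Phi\Big(\frac{d\log(m/d)}{\sqrt{2m}}-z\Big)+o(1), \tag{3.1}$$
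*and every polynomial design has size (3.1).*

*(ii) If $d=o(\sqrt m)$, then uniformly over designs,*
$$s_A=\Phi\big(\delta_0/\sqrt{2m}-z\big)+o(1),$$
*and the smallest $q$ with $\max_P\operatorname{pr}(D_P^2>q)\le A$ is $m+z\sqrt{2m}+o(\sqrt m)$.*

If $d\log m/\sqrt m\to\kappa\in[0,\infty]$, then (3.1) tends to $\Phi(\kappa/\sqrt8-z)$. This limit passes from $A$ to $1$ as $\kappa$ increases.

Part (ii) also bears on the second test of BDJ, which for balanced designs uses the $\chi^2_{m-1}$ quantile. That test appears very conservative at a constant mean. Yet when $d=o(\sqrt m)$, no constant critical value can improve on it at the scale $\sqrt m$, for any design.

In Theorem 4, $n$ tends to infinity before $m$. For Gaussian responses with known variance and equal $n_i$, the size formulas also hold for the exact size, with any number of replicates; see Section E.

### 3.4. A Valid Test

A random critical value can do better. Let $\hat k_n$ be the number of distinct components of $\hat\mu_n$, and let $\chi^2_{k,1-A}$ be the $(1-A)$-quantile of $\chi^2_k$.

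**THEOREM 5.** *Reject $H_0$ when $\hat k_n<m$ and*
$$D_n^2>\hat\phi_n\,\chi^2_{m-\hat k_n,\,1-A}.$$
*For every design, all weights and every null mean, the rejection probability has a limit of at most $A$ as $n\to\infty$.*

For a known ordering, this test is due to Wollan and Dykstra (1986) and Iverson and Harp (1987). Al Mohamad et al. (2020) proved its finite sample validity for Gaussian data and convex polyhedral cones. Theorem 5 says that, asymptotically, the search over a non-convex family of orderings needs no correction. The critical value never exceeds $\hat\phi_n\chi^2_{m-1,1-A}$. When only two groups are pooled, it uses one degree of freedom in place of $m-1$.

## 4 Examples

**EXAMPLE 1.** Take three equally weighted points on a line. In the plane orthogonal to the constants, $T_0$ consists of two opposite wedges of angle $\pi/3$. Hence $\rho=\sin^2(\pi/3)=3/4$ and $s_A=A^{3/4+o(1)}$.

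**EXAMPLE 2.** Consider $d\ge2$ drugs and a balanced design with $m=d+2$ arms. These are each drug alone at unit dose, a control $x_{d+1}=0$, and a combination $x_{d+2}=(1,\dots,1)^T/(d-\frac12)$.

The vectors $(\alpha^Tx_i+b)_{i\le m}$ are exactly those orthogonal to
$$c=(-1,\dots,-1,\tfrac12,d-\tfrac12).$$
No proper non-empty subset of the $c_i$ sums to zero. By summation by parts, an ordering is infeasible if and only if the $m-1$ proper partial sums of $c$ along it all have the same sign. Among the $m$ cyclic shifts of an ordering, exactly one has all these sums positive and exactly one has them all negative. They start after the minimum and the maximum partial sum, respectively. Thus $\operatorname{pr}(D_0>0)=2/m$, and $q_A=0$ whenever $A\ge2/m$.

Now suppose that only the combination has an effect, so that $P=(\{1,\dots,d+1\},\{d+2\})$. An ordering ending in $d+2$ is feasible if and only if it begins with $d+1$. Hence $T_P=\{g:g_{d+1}\le\min_{i\le d}g_i\}$, and
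$$s_A\ge\operatorname{pr}(D_P>0)=1-\frac1{m-1}.$$
With $m=40$, the nominal $5\%$ test rejects this true model with limiting probability $38/39$.

## 5 Conclusions

An unknown index makes the constant mean unsuitable for calibration, because the fit is free to use every index there. At a fixed level and for large balanced designs, the error is negligible when $d\log m$ is small compared with $\sqrt m$. Beyond that range the size can approach one. Counting the distinct fitted values gives a simple replacement.

Theorems 2–4 are proved only for balanced designs, and Theorem 2 does not give the sharp constant for fixed $d$. The guarantee in Theorem 5, like the asymptotics of BDJ, holds at each fixed null mean; we do not claim that it is uniform in the mean.

## Supplementary Material

### A. Preliminaries and Proof of Proposition 1

Any nearest point $\hat g$ of $T_P$ to $Z$ is a blockwise isotonic regression along some $\pi\in\Sigma_P$, and $\|\hat g\|_\lambda=W_P$. On each of its level sets within a block, $\hat g$ equals the weighted average of $Z$. Therefore
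$$\langle h,Z\rangle_\lambda=\langle h,\hat g\rangle_\lambda\quad\text{whenever }h\text{ is constant on these level sets.} \tag{A.1}$$

For balanced designs we rescale, replacing $Z$ by $\xi\sim N(0,I_m)$ and $\|\cdot\|_\lambda$ by the Euclidean norm. We use the following standard Gaussian inequalities (Boucheron et al., 2013). Since $W_P$ is a 1-Lipschitz function of $\xi$, the Poincaré inequality gives
$$\operatorname{var}W_P\le1,\qquad\operatorname{var}W_P^2\le4\delta_P. \tag{A.2}$$
For $L$ vectors $h_j$ of norm at most one, and $L$ orthogonal projections $\Pi_j$ of rank at most $k$,
$$E\max_j\langle h_j,\xi\rangle\le\sqrt{2\log L},\qquad E\max_j\|\Pi_j\xi\|\le\sqrt k+\sqrt{2\log L}. \tag{A.3}$$

*Proof of Proposition 1.* Theorem 1 and Proposition 6 of BDJ give the two limits, with $T_P$ replaced by a union of cones. The union is over all $\alpha$ such that $\alpha^Tx_i<\alpha^Tx_j$ whenever $\mu_{0i}<\mu_{0j}$. The cone for $\alpha$ consists of those $g$ with $g_i\le g_j$ whenever $i,j$ share a block and $\alpha^Tx_i\le\alpha^Tx_j$. Breaking ties by a small perturbation of $\alpha$ only enlarges this cone, so the union is $T_P$.

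By homogeneity, $D_P$ is the product of $\|Z\|_\lambda$ and an independent function of $Z/\|Z\|_\lambda$. Thus $D_P$ has no atom in $(0,\infty)$, and the distribution function of $D_0$ is strictly increasing on $[0,\infty)$. The law of $D_0$ is continuous in the weights, so $\hat q_n\to\phi q_A$ in probability. This proves the last claim if $q_A>0$, and the corresponding lower bound if $q_A=0$.

For the upper bound when $q_A=0$, note that rejection implies $Y\notin T_0$. Near $\mu_0$, the set $T_0$ coincides with $\mu_0+T_P$. The cone $T_P$ has null boundary and is invariant under positive rescaling of each block. The central limit theorem therefore gives $\operatorname{pr}(Y\notin T_0)\to\operatorname{pr}(D_P>0)$. ∎

### B. Proof of Theorem 1

The cone $T_0$ is closed and proper, so $\rho>0$. It is symmetric and has non-empty interior, so every unit vector has positive inner product with some element of $T_0$. Every unit vector is thus at distance less than one from $T_0$, and $\rho<1$ by compactness.

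Adjacent transpositions connect all orderings. Hence some feasible $\pi$ becomes infeasible when two neighbours $i,j$ are exchanged. Let $P$ follow $\pi$, with block $\{i,j\}$ and all other blocks singletons. Then $\Sigma_P=\{\pi\}$ and $T_P$ is a halfspace. With (2.1), this gives
$$1-\Phi(\sqrt{q_A})=\operatorname{pr}(D_P^2>q_A)\le s_A\le\operatorname{pr}(\chi^2_m>q_A). \tag{B.1}$$

For $0<\rho'<\rho$, the unit vectors at squared distance more than $\rho'$ from $T_0$ have uniform probability $c(\rho')>0$. Therefore
$$c(\rho')\operatorname{pr}(\chi_m^2>t/\rho')\le\operatorname{pr}(D_0^2>t)\le\operatorname{pr}(\chi^2_m>t/\rho).$$
It follows that $\log\operatorname{pr}(D_0^2>t)\sim-t/(2\rho)$ as $t\to\infty$, and so $q_A\sim2\rho\log(1/A)$. The logarithms of both ends of (B.1) are asymptotic to $-q_A/2$, and hence to $\rho\log A$. ∎

### C. Proof of Theorem 2

Write $r=m/d$, so that $r\to\infty$.

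**Lower bound.** Take a polynomial design and let $l=\lfloor d/2\rfloor$. For any set $I$ of $l$ indices, the polynomial $-\prod_{i\in I}(t-t_i)^2$ has degree at most $d$ and is maximal exactly at the $t_i$ with $i\in I$. Hence the indicator of $I$ belongs to $T_0$.

Form $l$ disjoint groups of $\lfloor m/l\rfloor$ indices, and let $I$ contain the index of the largest $\xi_i$ in each group. Then
$$EW_0\ge\sqrt l\;E\max_{i\le\lfloor m/l\rfloor}\xi_i=(1+o(1))\sqrt{d\log r},$$
and $\delta_0\ge(EW_0)^2$.

**A counting lemma.** The upper bound theorem (McMullen, 1970) implies that a $p$-dimensional polytope with at most $N$ vertices has at most $2\binom N{\lfloor p/2\rfloor}$ facets. The next lemma is the sampling bound of Clarkson and Shor (1989). We include a proof because we need its dependence on the dimension.

**LEMMA 1.** *Let $a_1,\dots,a_N\in\mathbb R^p$, with repetitions allowed, and let $k$ be real with $2\le p<k\le N$. The number of sets of the form $\{\nu:\theta^Ta_\nu>b\}$ with at most $k$ elements is at most*
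$$2\,(4ek/p)^p\,(5N/k)^{p/2}.$$

*Proof.* By increasing $b$ slightly, we may assume that no point lies on the separating hyperplane. All the sets then survive a small perturbation of the points, so we may assume general position.

Let $F$ count the oriented hyperplanes through $p$ of the points with at most $k$ points strictly on the positive side. For a set $V$ as in the lemma, consider the cone of $(\theta,b)$ with $\theta^Ta_\nu\ge b$ on $V$ and $\theta^Ta_\nu\le b$ off $V$. It is pointed and has non-empty interior. An extreme ray gives a hyperplane counted by $F$, and this hyperplane determines $V$ except at its $p$ points. So there are at most $2^pF$ sets.

Retain each point independently with probability $\eta=p/(2k)\le1/2$. For a hyperplane counted by $F$, the probability that its $p$ points are retained and no point on its positive side is retained is at least $\eta^p(1-\eta)^k\ge(\eta/e)^p$.

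Put $l=\lfloor p/2\rfloor\ge p/3$. If $N'$ points are retained, at most $2\binom{N'}l$ oriented hyperplanes have this property. This is the upper bound theorem if $N'>p$, and is immediate otherwise. Taking expectations,
$$F(\eta/e)^p\le2\eta^l\binom Nl\le2(e\eta N/l)^l\le2(5N/k)^{p/2}.\qquad∎$$

**Upper bound.** Fix $\varepsilon\in(0,1/4)$. All estimates below are uniform in the design.

*Step 1: rounding.* Let $v_j=(1-\varepsilon)^j/(\varepsilon\sqrt d)$, and let $J$ be the first index with $v_J\le\varepsilon/\sqrt m$. Then $J=O(\log r)=o(d)$. Let $\mathcal H$ be the set of $h\in T_0$ with $\|h\|\le1$ and all coordinates in $\{0,\pm v_1,\dots,\pm v_J\}$.

Put $g=\hat g/W_0$, which is defined almost surely. Round its coordinates towards zero to obtain $h$. Rounding is an increasing map, so $h\in\mathcal H$. Let $u_i=g_i1\{|g_i|>v_0\}$. Then $\|u\|\le1$, and $u$ has at most $\varepsilon^2d$ non-zero coordinates.

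If $|g_i|\ge v_J$, then $(h_i+u_i)g_i\ge(1-\varepsilon)g_i^2$. The remaining coordinates have $h_i=u_i=0$ and contribute at most $\varepsilon^2$ to $\|g\|^2$. Thus $\langle h+u,g\rangle\ge1-2\varepsilon$, and (A.1) gives
$$(1-2\varepsilon)W_0\le\max_{h\in\mathcal H}\langle h,\xi\rangle+\max_{|I|=\lceil\varepsilon^2d\rceil}\Big(\sum_{i\in I}\xi_i^2\Big)^{1/2}. \tag{C.1}$$
By (A.3), the last term has expectation at most $(\sqrt2\,\varepsilon+o(1))\sqrt{d\log r}$.

*Step 2: lifting.* Let $\mathcal E=\{1,\dots,m\}\times\{1,\dots,J\}\times\{-1,1\}$. Encode $h\in\mathcal H$ injectively by
$$V(h)=\{(i,j,\sigma)\in\mathcal E:\sigma h_i\ge v_j\}.$$
Put $p=d+2J$, so that $p\sim d$. As in the Cayley embedding of polytope theory, define
$$a_{(i,j,\sigma)}=(\sigma x_i,-\mathbf e_{j,\sigma})\in\mathbb R^p,$$
where the $\mathbf e_{j,\sigma}$ form the standard basis of $\mathbb R^{2J}$.

Each $h\in\mathcal H$ is an increasing function of some $\alpha^Tx_i$. So there are thresholds $b_{j,\sigma}$ such that $\sigma h_i\ge v_j$ if and only if $\sigma\alpha^Tx_i>b_{j,\sigma}$. With $\theta=(\alpha,(b_{j,\sigma}))$, this says that $V(h)=\{\nu:\theta^Ta_\nu>0\}$. Lemma 1 with $k=N=2Jm$ gives
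$$\log|\mathcal H|\le(1+o(1))\,d\log r. \tag{C.2}$$

Give $(i,j,\sigma)$ the weight $v_j^2-v_{j+1}^2$ if $j<J$, and $v_J^2$ if $j=J$. Write $w(V)$ for the total weight of $V$, and $\omega=w(\mathcal E)=2mv_1^2$. Then $4\le\omega\le2r/\varepsilon^2$, and
$$w(V(h))=\|h\|^2\le1,\qquad\|h-h'\|^2\le2\,w(V(h)\triangle V(h')). \tag{C.3}$$
The last inequality holds coordinatewise, because $(a-b)^2\le|a^2-b^2|$ and $(a+b)^2\le2(a^2+b^2)$ for $a,b\ge0$.

*Step 3: packing.* Let $\mathcal N\subset\mathcal H$ be a maximal set with pairwise distances greater than $\varepsilon$, and let $M=|\mathcal N|$. We claim that
$$\log M\le(\tfrac12+o(1))\,d\log r. \tag{C.4}$$
We use the sampling argument of Dudley (1978), which Ezra (2014) combined with the Clarkson–Shor bound in fixed dimension.

We may assume that $\log M\ge p$. Draw $N=\lceil6\omega\varepsilon^{-2}\log M\rceil$ independent elements of $\mathcal E$ with law $w/\omega$. For distinct $h,h'\in\mathcal N$, (C.3) shows that all draws miss $V(h)\triangle V(h')$ with probability at most $\exp\{-N\varepsilon^2/(2\omega)\}\le M^{-3}$. So the draws distinguish all elements of $\mathcal N$ with probability greater than $1/2$.

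The number of draws in $V(h)$, averaged over $h\in\mathcal N$, has expectation at most $N/\omega$. It is at most $2N/\omega$ with probability at least $1/2$.

Fix an outcome with both properties. At least $M/2$ of the sets $V(h)$ contain at most $k=4N/\omega$ draws, and they cut out distinct subsets of the draws. We have $p<k\le N$ and $k\le28\varepsilon^{-2}\log M$. Lemma 1 gives
$$M/2\le2(4ek/p)^p(5\omega/4)^{p/2}.$$
Hence $y=p^{-1}\log M$ satisfies $y\le\frac12\log r+\log y+C_\varepsilon$, where $C_\varepsilon$ depends only on $\varepsilon$. This proves (C.4).

*Step 4: conclusion.* Every $h\in\mathcal H$ is within $\varepsilon$ of an element of $\mathcal N$. By (A.3), (C.2) and (C.4),
$$E\max_{h\in\mathcal H}\langle h,\xi\rangle\le\sqrt{2\log M}+\varepsilon\sqrt{2\log|\mathcal H|}\le(1+\sqrt2\,\varepsilon+o(1))\sqrt{d\log r}.$$
Insert this in (C.1), let $m\to\infty$ and then $\varepsilon\to0$. Finally, $\delta_0\le(EW_0)^2+1$ by (A.2). ∎

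### D. Proof of Theorem 3

**Part (i).** Put $\beta=\gamma/3$ and $K=2^{1+\beta}/(1-2^{-\beta})$. Define
$$\Psi(P)=\sum_{B\in P}|B|^\beta,$$
which is at least the number of blocks of $P$. Say that $Q$ *refines* $P$ if it is obtained by splitting each block of $P$ into consecutive blocks. In that case $\Sigma_Q\subset\Sigma_P$. Let $\Pi_Q$ be the projection onto the vectors that are constant on the blocks of $Q$.

**LEMMA 2.** *For every feasible $P$ and every value of $\xi$, there is a feasible refinement $Q$ of $P$ with $\Psi(Q)\le K\Psi(P)$ and $W_P\le2\|\Pi_Q\xi\|$.*

*Proof.* Let $\hat g$ and $\pi$ be as in Section A. For $i$ in a block $B$, let
$$N_i=\begin{cases}|\{j\in B:\hat g_j\ge\hat g_i\}|&\text{if }\hat g_i\ge0,\\ |\{j\in B:\hat g_j\le\hat g_i\}|&\text{if }\hat g_i<0.\end{cases}$$
Split $B$ according to whether $\hat g_i\ge0$ and according to the label $l=\lfloor\log_2N_i\rfloor$. The pieces are intervals of $\pi$ and unions of level sets of $\hat g$ in $B$. They define a feasible refinement $Q$.

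A piece with label $l$ has fewer than $2^{l+1}$ elements, since all of them are counted by its largest $N_i$. Also $2^l\le|B|$. The pieces of $B$ therefore contribute at most
$$2\sum_{l:\,2^l\le|B|}2^{(l+1)\beta}\le K|B|^\beta$$
to $\Psi(Q)$.

On each piece, let $h$ equal the value of $\hat g$ that is largest in modulus there. Then $\langle h,\hat g\rangle\ge\|\hat g\|^2$. Let $b_1\ge b_2\ge\cdots$ be the non-negative coordinates of $\hat g$ in $B$. On the non-negative piece with label $l$ we have $\hat g_i=b_{N_i}\le b_{2^l}$. So the non-negative pieces of $B$ contribute at most
$$\sum_l2^{l+1}b_{2^l}^2\le4\sum_jb_j^2$$
to $\|h\|^2$. The negative pieces are treated in the same way, and hence $\|h\|\le2\|\hat g\|=2W_P$. By (A.1),
$$W_P^2\le\langle h,\hat g\rangle=\langle h,\xi\rangle=\langle h,\Pi_Q\xi\rangle\le2W_P\|\Pi_Q\xi\|.\qquad∎$$

Lemma 2 shows that $\delta_P$ can be large only if $\Psi(P)$ is large or $P$ has many such refinements. In the second case, one refinement is compatible with very few orderings, and this cannot happen many times in succession. The argument is an entropy decrement, similar in spirit to the pinning lemma of Montanari (2008).

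Let $\tau=\lceil\beta\log m/\log K\rceil$ and $k_*=K^\tau m^\beta\le Km^{2\beta}$. Start from the one-block partition $P_0$. For $t=0,\dots,\tau-1$, let
$$\mathcal Q_t=\{Q:\ Q\text{ is a feasible refinement of }P_t,\ \Psi(Q)\le K^{t+1}m^\beta\},$$
and let $P_{t+1}$ minimize $|\Sigma_Q|$ over $Q\in\mathcal Q_t$. By induction $\Psi(P_t)\le K^tm^\beta$, so $\mathcal Q_t$ contains $P_t$ and is non-empty.

Every $Q\in\mathcal Q_t$ has at most $k_*$ blocks. A given ordering can be cut into at most $k_*$ intervals in at most $m^{k_*}$ ways. Counting the pairs $(Q,\pi)$ with $Q\in\mathcal Q_t$ and $\pi\in\Sigma_Q$ gives
$$|\mathcal Q_t|\,|\Sigma_{P_{t+1}}|\le m^{k_*}|\Sigma_{P_t}|. \tag{D.1}$$

The feasible orderings correspond to the cells of an arrangement of at most $\binom m2$ hyperplanes in $\mathbb R^d$. Hence $|\Sigma_{P_0}|\le m^{2d}$. Multiplying (D.1) over $t$ and using $|\Sigma_{P_\tau}|\ge1$, we find a $t<\tau$ with
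$$\log|\mathcal Q_t|\le k_*\log m+\frac{2d\log m}{\tau}\le Km^{2\beta}\log m+\frac{2\log K}{\beta}\,d.$$
For this $t$, Lemma 2 and (A.3) give
$$EW_{P_t}\le2\sqrt{k_*}+2\sqrt{2\log|\mathcal Q_t|}.$$
Since $m^{2\beta}\log m\le m^\gamma/\beta$, part (i) follows from (A.2).

**Part (ii).** Almost every design has the following property: for each forest on $\{1,\dots,m\}$ with at most $d$ edges, the differences $x_i-x_j$ along its edges are linearly independent. For $\alpha\ne0$, a spanning forest of the ties among the $\alpha^Tx_i$ then has at most $d-1$ edges. Its differences are independent, so a small perturbation of $\alpha$ can break the ties in any prescribed way.

Fix a feasible $P$. We first find $\alpha\ne0$ that orders its blocks weakly, and for which at least $d$ indices maximize or minimize $\alpha^Tx_i$ within their own block. If $P$ has one block, take an outer normal to a facet of the convex hull of the design. Otherwise, consider the cone
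$$\{\alpha:\alpha^Tx_i\le\alpha^Tx_j\text{ whenever }i\text{ is in an earlier block than }j\}.$$
It has non-empty interior, and it is pointed because these differences span $\mathbb R^d$. Take $\alpha$ on an extreme ray. The tight constraints have rank $d-1$, so they involve at least $d$ indices. Each of these indices is extreme within its block.

Put $g_i=\max(\xi_i,0)$ if $i$ maximizes $\alpha^Tx_i$ in its block. Put $g_i=\min(\xi_i,0)$ if $i$ is a minimizer but not a maximizer, and $g_i=0$ otherwise. Within a block, $\alpha^Tx_i<\alpha^Tx_j$ implies $g_i\le0\le g_j$. Breaking ties first by block and then by $g$ shows that $g\in T_P$. Since $\langle g,\xi\rangle=\|g\|^2$, we have $W_P\ge\|g\|$. Therefore $\delta_P\ge E\|g\|^2\ge d/2$. ∎

### E. Proof of Theorem 4

Take any sequence of balanced designs with $d=o(m)$, and let $d'=\max(d,\lceil m^{1/4}\rceil)$. Embedding the design in $\mathbb R^{d'}$ does not change the model, so Theorem 2 gives
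$$\delta_0\le(1+o(1))\,d'\log(m/d')=o(m). \tag{E.1}$$
Let $P_*$ minimize $\delta_P$. By Theorem 3, $\delta_{P_*}\le Cd'$ for an absolute constant $C$.

For the one-block partition and for $P_*$, (2.1) and (A.2) give $D_P^2=\|\xi\|^2-\delta_P+o_p(\sqrt m)$. For these two partitions, therefore,
$$\sup_t\Big|\operatorname{pr}(D_P^2>t)-\Phi\Big(\frac{m-\delta_P-t}{\sqrt{2m}}\Big)\Big|\to0. \tag{E.2}$$
In particular, $q_A=m-\delta_0+z\sqrt{2m}+o(\sqrt m)$. Now
$$\operatorname{pr}(D_{P_*}^2>q_A)\le s_A\le\operatorname{pr}(\chi^2_m>q_A), \tag{E.3}$$
and hence
$$\Phi\Big(\frac{\delta_0-Cd'}{\sqrt{2m}}-z\Big)-o(1)\le s_A\le\Phi\Big(\frac{\delta_0}{\sqrt{2m}}-z\Big)+o(1). \tag{E.4}$$

If $d=o(\sqrt m)$, the two bounds agree up to $o(1)$. The smallest valid critical value lies between the $(1-A)$-quantiles of $D_{P_*}^2$ and $\chi^2_m$. Both equal $m+z\sqrt{2m}+o(\sqrt m)$, the first by (E.2). This proves (ii).

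For (i), it suffices to consider two kinds of subsequence. If $d\le m^{1/4}$, then (E.1) and (E.4) show that $s_A\to A$, and (3.1) has the same limit. If $d>m^{1/4}$, then $d'=d=o(d\log(m/d))$. Apply Theorem 2 to the upper bound in (E.4) for arbitrary designs, and to the lower bound for polynomial designs. The claim follows because
$$\sup_{a\ge0}|\Phi((1+\eta)a-z)-\Phi(a-z)|\to0\quad\text{as }\eta\to0.\qquad∎$$

Finally, suppose that the responses are Gaussian with known variance and that the $n_i$ are equal. The MLE is then a least squares fit, so $D_n^2/\phi\le_{st}\chi^2_m$ under $H_0$. Replacing $\mu_0$ by $a\mu_0$ and letting $a\to\infty$ gives the limit law $D_P^2$ at fixed $n$. The exact size thus satisfies the bounds (E.3), and the same formulas follow.

### F. Proof of Theorem 5

Let $P$ be the partition of $\mu_0$. For an unordered partition $R$ with $|R|$ blocks, let $\Pi_R$ be the $\lambda$-orthogonal projection onto the vectors that are constant on its blocks. Almost surely,

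(a) the weighted averages of $Z$ over distinct non-empty sets are distinct;

(b) the numbers $\|\Pi_RZ\|_\lambda$ are distinct for distinct $R$.

Let $E_R$ be the event that $\Pi_RZ$ is a nearest point of $T_P$ to $Z$. By Section A and (b), almost surely exactly one $E_R$ occurs. Call that partition $\hat R$.

*The Gaussian bound.* Fix $R$ with $|R|<m$, and write $U=\Pi_RZ$ and $V=Z-U$. Then $\|V\|_\lambda^2\sim\chi^2_{m-|R|}$, independently of $(U,V/\|V\|_\lambda)$.

If $u$ is a nearest point of $T_P$ to $u+v$, it is also a nearest point to $u+tv$ for $0\le t\le1$. Indeed, for $g\in T_P$,
$$\|u+tv-g\|_\lambda\ge\|u+v-g\|_\lambda-(1-t)\|v\|_\lambda\ge t\|v\|_\lambda .$$
So, given $(U,V/\|V\|_\lambda)$, the event $E_R$ is either empty or says that $\|V\|_\lambda$ lies in an interval starting at zero. Conditioning on such an interval cannot increase an upper tail probability. Hence
$$\operatorname{pr}\big(E_R,\ \|V\|_\lambda^2>\chi^2_{m-|R|,1-A}\big)\le A\operatorname{pr}(E_R).$$
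Summing over $R$ gives
$$\operatorname{pr}\big(|\hat R|<m,\ D_P^2>\chi^2_{m-|\hat R|,1-A}\big)\le A. \tag{F.1}$$

*Passage to the limit.* By the Skorokhod representation, assume that almost surely $n_i/n\to\lambda_i$ and
$$\{n\ell'(\mu_{0i})/\phi\}^{1/2}(Y_i-\mu_{0i})\to Z_i .$$
An MLE maximizes the likelihood among the vectors increasing along some feasible $\pi$. By Propositions 2 and 4 of BDJ, it is then the weighted isotonic regression of $Y$ along $\pi$, and $\pi\in\Sigma_P$ with probability tending to one.

For each $\pi\in\Sigma_P$ and large $n$, this regression splits over the blocks of $P$. Its level sets are determined by comparisons of weighted averages. By (a), they eventually agree with the level sets $R_\pi$ of the blockwise regression of $Z$ along $\pi$. By Taylor expansion, the deviance of this fit, divided by $\phi$, tends to $\|Z-\Pi_{R_\pi}Z\|_\lambda^2$.

The MLE minimizes the deviance. By (b), its level sets therefore equal $\hat R$ with probability tending to one, and
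$$(D_n^2/\hat\phi_n,\ \hat k_n)\Rightarrow(D_P^2,\ |\hat R|).$$
Since $D_P^2$ has no positive atom, the rejection probability converges to the left side of (F.1). ∎
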